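# Distributed Parameter Estimation at Every Degree via Balanced Pseudo-likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Ihler (2012) proved that weighted combinations of local pseudo-likelihood estimators are asymptotically normal on a fixed network. We determine what survives when degrees grow with the sample size $n$, for Ising models of bounded width at any temperature. With a new local estimator, one consensus step estimates an edge parameter with mean square error $O(\min\{1,\log(2+d/n)/n\})$, where $d$ is the smaller endpoint degree. This is minimax optimal for all $d$ and $n$, even among centralized estimators. The classical limit law, with unchanged variance, holds for $d=o(n)$ under a weak moment condition, and no estimator attains it uniformly beyond that range. A polynomial-time version recovers all couplings of a $p$-node model to accuracy $\epsilon$ from $O(\epsilon^{-2}\log p)$ samples, improving the known $O(\epsilon^{-4}\log p)$ bound for unbounded degrees.

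## 1. Introduction

A sensor network can learn a graphical model with very little communication. Each sensor fits the conditional law of its own measurement, and neighbors then reconcile the parameter they share. The consensus theorem of Liu & Ihler (2012, Theorem 4.1) gives the limit distribution of such procedures, and so tells the sensors how to weight one another.

That theorem keeps the network fixed as the sample grows. A hub, however, may have as many neighbors as there are observations, and then its conditional likelihood does not even have a unique maximizer. In this work we construct local estimators that remain accurate at any degree, and prove that their dependence on the degree cannot be improved.

Section 2 describes the model and the classical result. Section 3 presents the estimator, and Section 4 gives upper and lower bounds. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendix.

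## 2. Background

### 2.1. Ising models for sensor networks

Let $G=(V,E)$ have $p$ nodes, neighborhoods $\mathcal N(i)$ and degrees $d_i$. We observe $n$ independent samples $x^1,\dots,x^n$ from

$$p(x|\theta^*)\propto\exp\Big(\sum_{(ij)\in E}\theta^*_{ij}x_ix_j+\sum_{i\in V}\theta^*_ix_i\Big),\qquad x\in\{\pm1\}^p .$$

Sensor $i$ sees only its own coordinate and those of its neighbors. We assume a known bound $\lambda>0$ on the *width*:

$$\theta^*\in\Theta_\lambda=\Big\{\theta:\ |\theta_i|+\sum_{j\in\mathcal N(i)}|\theta_{ij}|\le\lambda\ \text{ for all } i\Big\}.$$

This class imposes no sparsity, and for large $\lambda$ it contains low-temperature models without correlation decay. Our targets are the shared parameters $\theta^*_\alpha$, $\alpha=(ij)\in E$.

**Notation.** Positive constants $c,C$ depend only on $\lambda$ and may change from line to line. Put $\pi_0=(1-\tanh\lambda)/2$. Given any other spins, a spin takes each value with probability at least $\pi_0$. When a sensor $i$ is fixed, we write

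$$d=d_i,\quad y=x_i,\quad z=(1,x_{\mathcal N(i)}),\quad \gamma=(\theta^*_i,(\theta^*_{il})_{l\in\mathcal N(i)}),\quad t=\mathbb E[y|z]=\tanh(\gamma^Tz).$$

The unit vector $e_j$ selects the coordinate of neighbor $j$, so $\gamma_j=\theta^*_\alpha$.

### 2.2. Pseudo-likelihood and consensus

The maximizer $\hat\theta^i$ of sensor $i$'s conditional likelihood has, in coordinate $\alpha$, the influence function

$$s^i_\alpha=a\,(y-t),\qquad a=e_j^TH^{-1}z,\qquad H=\mathbb E[(1-t^2)zz^T].$$

Linear consensus returns $\sum_{i\in\alpha}\hat w^i\hat\theta^i_\alpha$, with weights summing to one. Max consensus uses weights in $\{0,1\}$. For a fixed model and $\hat w^i\to w^i$ in probability, the consensus theorem gives

$$\frac{\sqrt n\,(\hat\theta_\alpha-\theta^*_\alpha)}{\sigma}\rightsquigarrow\mathcal N(0,1),\qquad \sigma^2=\operatorname{var}\Big(\sum_{i\in\alpha}w^is^i_\alpha\Big). \tag{1}$$

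Since $\mathbb E[s^i_\alpha x_ix_j]=\mathbb E[(1-t^2)az_j]=1$, we always have $\sigma\ge1$.

**Our work.** We keep the consensus step and replace the local estimator. We then locate two thresholds. The limit law (1) extends to degree $o(n)$ and no further. Root-$n$ accuracy extends to degree $O(n)$, with any constant, and no further. Above the second threshold we find the exact rate.

## 3. A Balanced Local Estimator

### 3.1. Thinning and balancing

Assume $n=2m$, discarding one sample if necessary. Split the samples into halves with empirical averages $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$. Sensor $i$ treats the edge $(ij)$ as follows.

1. **Pilot.** From the first half, compute $\tilde\gamma$ with $\|\tilde\gamma\|_1\le\lambda$ (Section 3.2). Put $\tilde t=\tanh(\tilde\gamma^Tz)$.
2. **Thinning.** For each sample $k$ of the second half, independently draw $\xi_k\sim\text{Bernoulli}((1-y_k\tilde t_k)/2)$.
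3. **Balancing.** Find weights $v_k$ on the samples with $\xi_k=1$ that solve
$$\min_v\ \|v\|_\xi^2:=\hat{\mathbb E}_2[\xi v^2]\quad\text{s.t.}\quad\|\hat{\mathbb E}_2[\xi vz]-e_j\|_\infty\le b,\quad\max_k|v_k|\le M. \tag{2}$$
If (2) is infeasible, set $v=0$.
4. **Correction.** Put $T=\tilde\gamma_j+\hat{\mathbb E}_2[\xi vy]$.

The local estimator $\check\theta^i_\alpha$ is the average of $T$ over $B$ independent thinnings and over both orders of the halves. It uses only data stored at sensor $i$. We consider two tunings.

**Exact balance:** $\quad b=0,\quad M=\sqrt n/\log^5n$.

**Approximate balance:** $\quad b=400\,\pi_0^{-4}\sqrt{\log(2+d/m)/m},\quad M=4/\pi_0^2$.

Step 2 is the local case-control sampling of Fithian & Hastie (2014). Let $\Delta=(\gamma-\tilde\gamma)^Tz$. Given the pilot, $\mathbb P(y,\xi=1|z)\propto e^{y\Delta}$, so

$$\mathbb P(\xi=1|z)=\tfrac12(1-t\tilde t),\qquad\mathbb E[y|z,\xi=1]=\tanh\Delta. \tag{3}$$

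Moreover,

$$T-\gamma_j=\hat{\mathbb E}_2[\xi v(y-\tanh\Delta)]+(\gamma-\tilde\gamma)^T\big(\hat{\mathbb E}_2[\xi vz]-e_j\big)+\hat{\mathbb E}_2[\xi v(\tanh\Delta-\Delta)]. \tag{4}$$

Given the pilot and all pairs $(z_k,\xi_k)$, the weights are fixed and the first term is an average of independent centered variables. The second term is at most $2\lambda b$ in absolute value when (2) is feasible. The third is *cubic* in the pilot error, because $|\tanh\Delta-\Delta|\le|\Delta|^3$. An ordinary Newton correction would leave a quadratic term.

### 3.2. Pilots

The **convex pilot** maximizes the conditional likelihood of the first half over the $\ell_1$ ball of radius $\lambda$. It controls $\Delta$ in mean square. At low temperature this still allows large errors on rare configurations, so we also define a pilot that controls fourth powers.

Let $\mathcal M_D(r,q)$ be the set of averages of $q$ elements of $\{0,\pm re_1,\dots,\pm re_D\}\subset\mathbb R^D$, with repetition allowed. For each $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge n^{-1/4}$, put

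$$\mathcal M_\tau=\mathcal M_{d+1}\big(2\lambda,\lceil8\lambda^2\tau^{-2}\log(4n)\rceil\big),\qquad\Lambda_\tau=\log(n^4|\mathcal M_\tau|).$$

For $u\in\mathcal M_\tau$ let $g_{\tau,u}(z)=\operatorname{sign}(u^Tz)\,\mathbf 1\{|u^Tz|>2\tau\}$. The **refined pilot** minimizes

$$\Psi(\gamma')=\max_{\tau,\,u\in\mathcal M_\tau}\frac{m\,\big|\hat{\mathbb E}_1[g_{\tau,u}(z)(y-\tanh(\gamma'^Tz))]\big|}{\sqrt{\Lambda_\tau\, m\,\hat{\mathbb E}_1|g_{\tau,u}|}}$$

over $\|\gamma'\|_1\le\lambda$, with $0/0=0$. We do not know a polynomial-time algorithm for this minimization. Theorem 4.3 and Proposition 4.4 give guarantees that avoid it.

## 4. Asymptotic and Finite-Sample Analysis

We first extend the consensus theorem. The graph, the parameter and the edge may all change with $n$.

**Theorem 4.1** (Linear Consensus). *Let $\theta^*\in\Theta_\lambda$. Suppose sensor $i\in\alpha$ uses the refined pilot, exact balance and $B\to\infty$, and that*

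$$d_i=o(n),\qquad\mathbb E(s^i_\alpha)^4=O(n/\log^{15}n). \tag{5}$$

*Then*

$$\mathbb E\Big|\sqrt n\,(\check\theta^i_\alpha-\theta^*_\alpha)-\frac1{\sqrt n}\sum_{k=1}^ns^i_\alpha(x^k)\Big|\to0. \tag{6}$$

*Let $w^i$ be bounded deterministic weights and let $\hat w^i-w^i\to0$ in probability, both sets of weights summing to one. If every sensor whose weight is not identically zero is as above, then $\sum_{i\in\alpha}\hat w^i\check\theta^i_\alpha$ satisfies (1).*

We always have $\mathbb E(s^i_\alpha)^4\le Cd_i$. The moment condition is therefore automatic, at every temperature, when $d_i\le n/\log^{15}n$.

The next result needs no condition on degrees or moments.

**Theorem 4.2** (Max Consensus). *Let sensor $i$ use approximate balance and any $B\ge1$, with the refined pilot if $d_i\le n^2$ and the convex pilot otherwise. For every graph, every $\theta^*\in\Theta_\lambda$ and every $n\ge2$,*

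$$\mathbb E(\check\theta^i_\alpha-\theta^*_\alpha)^2\le C\min\Big\{1,\frac{\log(2+d_i/n)}n\Big\}.$$

*In particular, max consensus that selects the endpoint of smaller degree attains this bound with $\min(d_i,d_j)$ in place of $d_i$.*

With the convex pilot, the estimator only requires convex programs of polynomial size.

**Theorem 4.3.** *Use the convex pilot, approximate balance and $B=1$. For every graph, $\theta^*\in\Theta_\lambda$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$|\check\theta^i_\alpha-\theta^*_\alpha|\le e^{O(1+\lambda)}\sqrt{\log(2d_i/\eta)/n}.$$

*Hence $n\ge e^{O(1+\lambda)}\epsilon^{-2}\log(p/\eta)$ samples suffice to estimate all couplings within $\epsilon$.*

Taking $G$ complete covers an unknown graph. In that case the dependence on $\epsilon$ and $p$ matches the $\Omega(\epsilon^{-2}\log p)$ lower bound of Santhanam & Wainwright (2012).

**Proposition 4.4.** *If $\lambda<1$, then $\mathbb E(s^i_\alpha)^4\le C$, and Theorems 4.1 and 4.2 hold with the convex pilot throughout.*

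### 4.1. Choice of Weights

The optimal weights of Liu & Ihler (2012, Propositions 4.4 and 4.6) are functions of the covariance matrix of $(s^i_\alpha,s^j_\alpha)$. The balancing weights estimate this matrix without inverting a Hessian. Let both sensors use the same halves and independent thinnings. From one run at sensor $i$, put $\hat s^i_k=\xi_kv_ky_k$.

**Proposition 4.5.** *For sensors satisfying the hypotheses of Theorem 4.1, in probability,*

$$\tfrac12\hat{\mathbb E}_2[(\hat s^i)^2]-\operatorname{var}(s^i_\alpha)\to0,\qquad\hat{\mathbb E}_2[\hat s^i\hat s^j]-\operatorname{cov}(s^i_\alpha,s^j_\alpha)\to0 .$$

### 4.2. Optimality: The Case of Two Hubs

The following bounds apply to all estimators, including those with access to all the data and unlimited computation.

**Theorem 4.6.** *Let the endpoints of $\alpha$ have at least $d-1$ common neighbors in $G$.*

*(a) For all $n,d\ge1$,*

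$$\inf_{\hat\theta_\alpha}\sup_{\theta^*\in\Theta_\lambda}\mathbb E(\hat\theta_\alpha-\theta^*_\alpha)^2\ge c\min\Big\{1,\frac{\log(2+d/n)}n\Big\}.$$

*(b) Suppose $\limsup d/n>0$, and take any bounded weights summing to one. No estimator satisfies (1) along every sequence in $\Theta_\lambda$ for which $s^i_\alpha$ and $s^j_\alpha$ have bounded fourth moments.*

For two adjacent hubs of degree $d$ that share their other neighbors, the picture is as follows.

| Degree | Minimax MSE | Limit law (1), uniformly |
|---|---|---|
| $d=o(n)$ | $\asymp 1/n$ | attained under (5) |
| $d\asymp n$ | $\asymp 1/n$ | impossible |
| $n\ll d\le e^n$ | $\asymp\log(d/n)/n$ | impossible |

## 5. Related Work

Mizrahi et al. (2014) extend the consensus theory to other local criteria on a fixed model. Massam & Wang (2015) give convergence rates for local estimators as the model grows.

For likelihood estimators, normality generally requires dimension $o(\sqrt n)$ (Portnoy, 1988). Debiased methods for graphical models assume sparsity of about that order or less (Ren et al., 2015; Yang et al., 2018). The closest general result to Theorem 4.1 that we know is that of Lin et al. (2024), whose jackknife reaches dimension nearly $n^{2/3}$ under sub-exponential tail conditions. Chang & Kuchibhotla (2026) debias smooth functionals of a mean, and reach $d\log^2n=o(n)$ for precision matrices and linear projection parameters. Sur & Candès (2019) treat logistic regression in proportional dimension with Gaussian covariates.

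On $\Theta_\lambda$ without a degree bound, the best entrywise guarantees we know need $e^{O(\lambda)}\epsilon^{-4}\log p$ samples (Klivans & Meka, 2017; Wu et al., 2019; Vuffray et al., 2020). Our convex pilot is the estimator of Wu et al. The $\epsilon^{-2}$ bound of Vuffray et al. (2016) carries a polynomial factor in the degree.

Several of our ingredients are borrowed. Program (2) follows the balancing weights of Javanmard & Montanari (2014) and Athey et al. (2018). Armstrong et al. (2020) study inference under norm bounds in linear regression. The sets $\mathcal M_D(r,q)$ come from Maurey's method (Pisier, 1981), used as in margin bounds (Schapire et al., 1998), and the refined pilot is a minimum-distance estimator in the spirit of Yatracos (1985). The factor $\sqrt{\log(2+d/n)}$ is the one in Spencer's (1985) discrepancy theorem. Our lower bound adapts the shared-neighbor construction of Ren et al. (2015) from Gaussian models.

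## 6. Conclusion

For Ising models of bounded width, one exchange between neighbors achieves the centralized minimax rate at every degree. The classical variance formula remains attainable up to degree $o(n)$, and this range is sharp. Two questions remain for $\lambda\ge1$. One is whether the moment condition in (5) can be dropped for degrees between $n/\log^{15}n$ and $n$. The other is whether Theorems 4.1 and 4.2 can be achieved in polynomial time; Theorem 4.3 already gives the optimal rate when $d\ge n^{1+\delta}$ for a fixed $\delta>0$.

## Appendix

### A. Preliminary lemmas

**Maurey's method.** A vector $u\in\mathbb R^D$ with $\|u\|_1\le r$ is the mean of a random element of $\{0,\pm re_1,\dots,\pm re_D\}$. Let $U\in\mathcal M_D(r,q)$ be the average of $q$ independent copies. For every sign vector $z$, a variance computation and Hoeffding's inequality give

$$\mathbb E((U-u)^Tz)^2\le r^2/q,\qquad\mathbb P(|(U-u)^Tz|>\tau)\le2e^{-q\tau^2/(2r^2)}. \tag{7}$$

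Also $|\mathcal M_D(r,q)|\le\binom{2D+q}q\le(e(1+2D/q))^q$.

**Lemma A.1.** *With approximate balance and any pilot, (2) is feasible with probability at least $1-e^{-\pi_0^2m/16}$.*

*Proof.* Condition on the pilot. If $b\ge1$ then $v=0$ is feasible, so let $b<1$. By separation of convex sets, (2) is feasible if and only if

$$u_j\le M\,\hat{\mathbb E}_2[\xi|u^Tz|]+b\|u\|_1\quad\text{for all }u.$$

It therefore suffices to show that $\hat{\mathbb E}_2[\xi|u^Tz|]\ge\pi_0^2/4$ whenever $u_j=1$ and $\|u_{-j}\|_1\le1/b$.

Fix $u$ with $u_j=1$. Given $z_{-j}$, one of the two values of $z_j$ makes $|u^Tz|\ge1$. Every sample is retained with probability at least $\pi_0$, so $\mathbb P(\xi|u^Tz|\ge1)\ge\pi_0^2$. Chernoff's bound gives $\hat{\mathbb E}_2[\xi|u^Tz|]\ge\pi_0^2/2$, except with probability $e^{-\pi_0^2m/8}$.

Apply this to every $u_{-j}\in\mathcal M_d(1/b,q)$, where $q=\lceil16/(\pi_0^4b^2)\rceil$. Put $\ell=\log(2+d/m)$ and $\epsilon=17\pi_0^4/400^2$, so that $q\le\epsilon m/\ell$. The function $q\log(e(1+2d/q))$ increases with $q$, and $\ell\ge\log2$. Hence

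$$\log|\mathcal M_d(1/b,q)|\le\frac{\epsilon m}\ell\Big(1+\ell+\log\frac{2\ell}\epsilon\Big)\le3\epsilon m\log\frac e\epsilon\le6\sqrt\epsilon\,m\le\frac{\pi_0^2m}{16}.$$

A union bound thus covers this set with the stated probability. By the first part of (7), every admissible $u$ has an approximation $u'$, with $u'_j=1$ and $u'_{-j}$ in this set, such that $\hat{\mathbb E}_2|(u-u')^Tz|\le1/(b\sqrt q)\le\pi_0^2/4$. The triangle inequality finishes the proof. □

**Lemma A.2.** *For the convex pilot, with probability at least $1-\eta$, both $\hat{\mathbb E}_2\Delta^2$ and $\mathbb E[\Delta^2|\tilde\gamma]$ are at most $e^{O(1+\lambda)}\sqrt{\log(2d/\eta)/n}$.*

Here and below, population expectations involving $\Delta$ use a sample independent of the pilot.

*Proof.* The loss $\log\cosh h-yh$ has second derivative at least $\operatorname{sech}^2\lambda$ on $[-\lambda,\lambda]$. Optimality of $\tilde\gamma$ therefore gives

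$$\tfrac12\operatorname{sech}^2\!\lambda\;\hat{\mathbb E}_1\Delta^2\le2\lambda\|\hat{\mathbb E}_1[z(y-t)]\|_\infty .$$

The three second moments of $\Delta$, under $\hat{\mathbb E}_1$, $\hat{\mathbb E}_2$ and the population, differ by at most $4\lambda^2$ times the largest entrywise difference between the corresponding means of $zz^T$. Apply Hoeffding's inequality to the $O(d^2)$ averages involved. □

**Lemma A.3.** *If $d\le n^2$, the refined pilot satisfies*

$$\mathbb E\big(\hat{\mathbb E}_2\Delta^4\big)^2\le C(\log^3n/n)^2. \tag{8}$$

*Proof.* For $g=g_{\tau,u}$, let $N_1,N_2$ count the samples in each half with $g\ne0$. Given the $z_k$, Hoeffding's inequality shows that the corresponding ratio in $\Psi(\gamma)$ exceeds $\sqrt2$ with probability at most $2e^{-\Lambda_\tau}$.

The counts are independent and identically binomial, and $e^{1/3}+e^{-1}<2$. Thus $\mathbb Ee^{N_2/3-N_1}\le1$, and $N_2\le3N_1+3\Lambda_\tau$ except with probability $e^{-\Lambda_\tau}$. With probability at least $1-Cn^{-3}$ both bounds hold for all $(\tau,u)$. On this event $\Psi(\tilde\gamma)\le\Psi(\gamma)\le\sqrt2$.

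Fix $\tau$. By the second part of (7), some $u\in\mathcal M_\tau$ has $|u^Tz_k-\Delta_k|\le\tau$ at all $n$ samples. At samples where $g=g_{\tau,u}$ is nonzero we have $g\Delta>\tau$, so $g(t-\tilde t)\ge\tau\operatorname{sech}^2\lambda$. The bounds on $\Psi(\gamma)$ and $\Psi(\tilde\gamma)$ then give

$$\tau\operatorname{sech}^2\!\lambda\;N_1\le2\sqrt{2\Lambda_\tau N_1}.$$

Hence $N_1,N_2\le C\Lambda_\tau/\tau^2\le C\tau^{-4}\log^2n$.

Every second-half sample with $|\Delta|>3\tau$ is counted in $N_2$. Each range $3\tau<|\Delta|\le6\tau$, and the range $3<|\Delta|\le2\lambda$, therefore contributes at most $C\log^2n$ to $m\hat{\mathbb E}_2\Delta^4$. There are $O(\log n)$ ranges. The remaining samples have $|\Delta|\le6n^{-1/4}$ and contribute $O(1)$. Off the event, use $|\Delta|\le2\lambda$. □

Let $\bar z=(1,x_{\mathcal N(i)}-\mathbb Ex_{\mathcal N(i)})$. Then $\|\bar z\|_2\le C\sqrt d$, and $\bar z=Lz$ for an invertible $L$ with $Le_j=e_j$.

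**Lemma A.4.** *For all $u$, $\mathbb E|u^T\bar z|\ge c\|u\|_2$. Consequently $\mathbb Ea^2\le C$ and $|a|\le C\sqrt d$.*

*Proof.* Write $u=(u_0,u')$ and $f(x)=u^T\bar z$. Clearly $\mathbb E|f|\ge|u_0|$, and we may assume $u'\neq0$.

We use the coupling of Edwards & Sokal (1988). Given $x$, mark each edge $(kl)$ with $\theta^*_{kl}x_kx_l>0$ independently with probability $1-e^{-2|\theta^*_{kl}|}$. An unmarked edge contributes the constant $e^{-|\theta^*_{kl}|}$ to the joint weight. Call a node *free* if it touches no marked edge, which has probability at least $e^{-2\lambda}$. Given the marks, the free spins are independent of each other and of the rest, with means $\tanh\theta^*_l$.

Resample the free spins to get $x'$, and let $F=\{l\in\mathcal N(i):x_l\ne x'_l\}$. Then $\mathbb P(l\in F)\ge e^{-2\lambda}\pi_0$. Given the marks and $F$, the variables $(x_l-x'_l)/2$, $l\in F$, are independent uniform signs. Khintchine's inequality gives

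$$2\mathbb E|f|\ge\mathbb E|f(x)-f(x')|\ge c\,\mathbb E\Big(\sum_{l\in F}u_l^2\Big)^{1/2}\ge\frac{c\,\mathbb E\sum_{l\in F}u_l^2}{\|u'\|_2}\ge c\|u'\|_2 .$$

It follows that $\bar H=\mathbb E[(1-t^2)\bar z\bar z^T]\succeq cI$. Finally, $a=e_j^T\bar H^{-1}\bar z$ and $\mathbb E[(1-t^2)a^2]=e_j^T\bar H^{-1}e_j$. □

### B. Proof of Theorems 4.2 and 4.3

We always have $|T-\gamma_j|\le2\lambda+M$. When (2) is feasible, (4) gives

$$|T-\gamma_j|\le|W|+2\lambda b+M\,\hat{\mathbb E}_2|\Delta|^3,$$

where $W$ is the first term of (4). By (3) and Hoeffding's inequality, $\mathbb P(|W|>x)\le2e^{-mx^2/(2M^2)}$.

If $d\le n^2$, then (8) gives

$$\mathbb E(\hat{\mathbb E}_2|\Delta|^3)^2\le\mathbb E(\hat{\mathbb E}_2\Delta^4)^{3/2}\le C(\log^3n/n)^{3/2}\le C/n.$$

If $d>n^2$, use $|\Delta|^3\le2\lambda\Delta^2$ and integrate the tail bound of Lemma A.2. This bounds the same quantity by $C\log(2d)/n\le C\log(2+d/n)/n$. By Lemma A.1, infeasibility adds at most $Ce^{-cn}$ to the mean square error. Jensen's inequality passes the bound from $T$ to $\check\theta^i_\alpha$, which proves Theorem 4.2.

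For Theorem 4.3, combine the tail bound for $W$ with Lemmas A.1 and A.2 for both orders of the halves, allowing failure probability $\eta/6$ each time. If $e^{-\pi_0^2m/16}>\eta/6$, the deterministic bound $2\lambda+M$ already implies the claim. All constants used are $e^{O(1+\lambda)}$. A union bound over edges gives the last assertion. □

### C. Proof of Theorem 4.1

In this section constants may also depend on the constant in (5), and $n$ is large. Since $|y-t|\ge2\pi_0$, (5) gives $\mathbb Ea^4\le Cn/\log^{15}n$. By (8), $\mathbb E\Delta^4\le C\log^3n/n$. Hence

$$\mathbb E[a^2\Delta^2]\le C/\log^6n\to0. \tag{9}$$

Steps 1 to 3 concern a single thinning. The balance constraint is equivalent to $\hat{\mathbb E}_2[\xi v\bar z]=e_j$.

**Step 1: small imbalances can be repaired.** Condition on the pilot, and let $\mathcal U=\{u:\mathbb E[\xi|u^T\bar z|]=1\}$. By Lemma A.4, $\|u\|_2\le C$ on $\mathcal U$. For $u\in\mathcal U$, the variable $\xi|u^T\bar z|$ is therefore at most $R=C\sqrt d$ and has variance at most $R$. Put

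$$Z=\sup_{u\in\mathcal U}\big|\hat{\mathbb E}_2[\xi|u^T\bar z|]-1\big|.$$

Symmetrization and contraction give $\mathbb EZ\le C\sqrt{d/m}\to0$. For a class with envelope and variances at most $R$, Talagrand's inequality (Bousquet, 2002) gives $\mathbb P(Z\ge2\mathbb EZ+\frac14)\le e^{-cm/R}$. So, except with probability $e^{-c\sqrt n}$,

$$\hat{\mathbb E}_2[\xi|u^T\bar z|]\ge c_1\|u\|_2\quad\text{for all }u, \tag{10}$$

where $c_1>0$ depends only on $\lambda$. By separation, (10) implies that every vector $r$ equals $\hat{\mathbb E}_2[\xi v^1\bar z]$ for some weights with $\max_k|v^1_k|\le\|r\|_2/c_1$.

**Step 2: the optimal weights are close to $2a$.** Let

$$\rho=\frac{1-t^2}{1-t\tilde t}=1-t\tanh\Delta\in(0,2),\qquad v^0=2a\rho\,\mathbf 1\{|a|\le M/8\},\qquad r=e_j-\hat{\mathbb E}_2[\xi v^0\bar z].$$

By (3), $\mathbb E[2\xi a\rho\bar z|\tilde\gamma]=\mathbb E[(1-t^2)a\bar z]=e_j$. Only the truncation contributes to the mean of $r$, so

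$$\|\mathbb E[r|\tilde\gamma]\|_2\le C\sqrt d\;\mathbb Ea^4/M^3\le C\sqrt{d/n}.$$

Independent centered vectors satisfy $\mathbb E\|\sum X_k\|^4\le3(\sum\mathbb E\|X_k\|^2)^2+\sum\mathbb E\|X_k\|^4$. Therefore

$$\mathbb E\|r\|_2^4\le C(d/n)^2+Cd^2\,\mathbb Ea^4/n^3\le C(d/n)^2 .$$

Let $\mathcal G$ be the event that (10) holds and $\|r\|_2\le c_1M/2$. It is determined by the pilot and the pairs $(z_k,\xi_k)$, and $\mathbb P(\mathcal G^c)\le CM^{-4}$. On $\mathcal G$ the weights $v^0+v^1$ are feasible.

Because $a$ is linear in $z$, $\hat{\mathbb E}_2[\xi va]$ is the same for all feasible $v$. The minimizer $v$ of $\|v\|_\xi$ therefore also minimizes $\|v-2a\|_\xi$. Comparing it with $v^0+v^1$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|v-2a\|_\xi^2\big]\le C\Big(\mathbb E[a^2\Delta^2]+\frac{\mathbb Ea^4}{M^2}+\frac dn\Big)\to0. \tag{11}$$

In particular, $\mathbb E[\mathbf 1_{\mathcal G}\|v\|_\xi^2]\le C$.

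**Step 3: linearization.** Put $U=\sqrt m\,\hat{\mathbb E}_2[2\xi a(y-\tanh\Delta)]$. By (3), $\mathbb EU^2\le C$.

We treat the three terms of (4) on $\mathcal G$. By conditional centering and (11), $\sqrt m$ times the first term differs from $U$ by $o(1)$ in $L^2$. The second term vanishes. For the third, Hölder's inequality and $|v|\le M$ give

$$\sqrt m\,\mathbb E\big[\mathbf 1_{\mathcal G}\hat{\mathbb E}_2[\xi|v||\Delta|^3]\big]\le\sqrt m\,(CM^2)^{1/4}(\mathbb E\Delta^4)^{3/4}\le C\log^{-1/4}n .$$

On the complement, both $\sqrt m(2\lambda+M)\mathbb P(\mathcal G^c)$ and $\mathbb E[|U|\mathbf 1_{\mathcal G^c}]$ tend to zero. Thus $\mathbb E|\sqrt m(T-\gamma_j)-U|\to0$.

**Step 4: averaging the thinnings.** The addition formula for $\tanh$ gives

$$(1-y\tilde t)(y-\tanh\Delta)=(y-t)(1+\tilde t\tanh\Delta).$$

Given the data, the $B$ copies of $U$ are therefore independent with mean $\sqrt m\,\hat{\mathbb E}_2[s^i_\alpha(1+\tilde t\tanh\Delta)]$. Their average is within $C/\sqrt B$ of this mean in $L^2$.

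Given the pilot, the summands of $\sqrt m\,\hat{\mathbb E}_2[s^i_\alpha\tilde t\tanh\Delta]$ are independent and centered. Its second moment is at most $4\mathbb E[a^2\Delta^2]\to0$. Averaging over the two orders of the halves proves (6).

**Step 5: consensus.** By (6), each participating local error is $O_P(n^{-1/2})$, so $\hat w^i$ may be replaced by $w^i$. The variable $\sum_iw^is^i_\alpha$ is centered and has variance $\sigma^2\ge1$. By Lemma A.4 it is bounded by $o(\sqrt n)$. Lindeberg's theorem gives (1). □

### D. Proof of Propositions 4.4 and 4.5

**Proposition 4.4.** For $\lambda<1$, the Dobrushin matrix has row sums at most $\lambda$. The Poincaré inequality of Wu (2006) then states that

$$(1-\lambda)\operatorname{var}(F)\le\sum_l\mathbb E\operatorname{var}(F|x_{-l})\quad\text{for every function }F.$$

For $f=u^T\bar z$ we have $\operatorname{var}(f^2|x_{-l})\le8u_l^2(f^2+u_l^2)$. Lemma A.4 gives $\|u\|_2^2\le C\mathbb Ef^2$. Hence

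$$\mathbb Ef^4\le C(\mathbb Ef^2)^2\quad\text{for every linear function }f\text{ of }z. \tag{12}$$

Taking $f=a$ bounds $\mathbb E(s^i_\alpha)^4$. Taking $f=\Delta$ and using Lemma A.2, the convex pilot satisfies

$$\mathbb E(\hat{\mathbb E}_2\Delta^4)^2\le\mathbb E\big(\mathbb E[\Delta^4|\tilde\gamma]\big)^2+\frac Cm\mathbb E\Delta^4\le C\Big(\frac{\log(2d)}n\Big)^2 .$$

For $d\le n^2$ this implies (8), which is the only accuracy property of the refined pilot that we used. □

**Proposition 4.5.** By (11) and Cauchy–Schwarz, replacing $v$ by $2a$ changes both statistics by $o_P(1)$. After this replacement, and given the pilots, they are averages of independent terms, and their variances tend to zero by (5). Since $\mathbb E[2\xi y|x,\tilde\gamma]=y-\tilde t$, their conditional means are

$$\mathbb E[a^2(1-t\tilde t)]\qquad\text{and}\qquad\mathbb E[a^i(x_i-\tilde t^i)\,a^j(x_j-\tilde t^j)],$$

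where superscripts indicate the sensor. By (9) and $|t-\tilde t|\le|\Delta|$, replacing $\tilde t$ by $t$ costs $o_P(1)$. This leaves the stated variance and covariance. □

### E. Proof of Theorem 4.6

Let $\lambda_0=\min(\lambda,1)/4$. Take $0<\epsilon\le\lambda_0$ and $|u|\le\lambda_0$, and suppose that $q=\lfloor\lambda_0/\epsilon\rfloor\le d-1$. Among the common neighbors, form $q$ disjoint blocks of size $h=\lfloor(d-1)/q\rfloor\ge d/(4q)$. Let $S$ contain one uniformly chosen node from each block. Set

$$\theta_{il}=\theta_{jl}=\epsilon\ \ (l\in S),\qquad\theta_{ij}=u-\nu,\qquad\nu=\tfrac q2\log\cosh(2\epsilon),$$

and let all other parameters be zero. We have $\lambda_0\epsilon/4\le\nu\le\lambda_0\epsilon$, and the width is at most $3\lambda_0<\min(\lambda,1)$.

Summing out the nodes of $S$ adds exactly $\nu$ to the coupling of $x_i$ and $x_j$. The density relative to the uniform law is therefore

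$$f_S=(1+x_ix_j\tanh u)\prod_{l\in S}\Big(1+\tanh(2\epsilon)\,x_l\,\frac{x_i+x_j}2\Big).$$

Under the uniform law, $f_Sf_{S'}$ has mean at most $(1+u^2)(1+4\epsilon^2)^{|S\cap S'|}$. For independent $S,S'$ the overlap is $\text{Binomial}(q,1/h)$. Let $P$ be the law of $n$ samples at $\theta=0$, and let $Q$ be the mixture over $S$ of the $n$-sample laws above. Then

$$K:=\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2\le\exp\Big(nu^2+\frac{4q^2}d\,e^{4n\epsilon^2}\Big). \tag{13}$$

**Part (a).** Suppose $d\ge3n$. Take $u=0$ and $\epsilon^2=\min\{\lambda_0^2,\log(d/n)/(4n)\}$. Then $q^2\le n$ and $K\le e^4$.

Let $\mathcal A=\{\hat\theta_\alpha<-\nu/2\}$. Cauchy–Schwarz gives $Q(\mathcal A)^2\le KP(\mathcal A)$, so either $P(\mathcal A)\ge e^{-4}/4$ or $Q(\mathcal A)\le1/2$. In both cases some parameter has mean square error at least $c\nu^2\ge c\epsilon^2$, as required.

If $d<3n$, compare $\theta=0$ with the model whose only nonzero parameter is $\theta_{ij}=-\lambda_0/\sqrt n$. Here $K\le e$, and the same argument gives $c/n$.

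**Part (b).** Pass to a subsequence with $d\ge\kappa n$, where $\kappa>0$. Take $\epsilon=n^{-1/2}$ and $u=-A/\sqrt n$ for a fixed $A>0$. Then $\sqrt n\,\theta_{ij}\to-(A+\lambda_0)$, and (13) gives $K\le\exp(A^2+4e^4/\kappa)$.

These models have width at most $3/4$, so (12) applies and the influence functions have bounded fourth moments. We claim that $\sigma\to1$ uniformly in $S$. At sensor $i$, the only nonzero off-diagonal entries of $\mathbb Ezz^T$ are $\mathbb Ex_jx_l=O(\epsilon)$ and $\mathbb Ex_lx_{l'}=O(\epsilon^2)$, for $l,l'\in S$. Hence

$$\|\mathbb Ezz^T-I\|\le C(\sqrt q\,\epsilon+q\epsilon^2)\to0 .$$

For a unit vector $\beta$, Cauchy–Schwarz and (12) give

$$0\le\beta^T(\mathbb Ezz^T-H)\beta\le\mathbb E[(\gamma^Tz)^2(\beta^Tz)^2]\le C\|\gamma\|_2^2\to0 .$$

So $\|H-I\|\to0$, and $\mathbb E(s^i_\alpha-x_ix_j)^2=(H^{-1})_{jj}-1\to0$. The same holds at sensor $j$, which proves the claim. At $\theta=0$ we have $\sigma=1$.

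Suppose (1) held along every sequence in the statement. The convergence would then be uniform in $S$. Thus $\sqrt n\,\hat\theta_\alpha$ would tend to $\mathcal N(0,1)$ under $P$ and to $\mathcal N(-(A+\lambda_0),1)$ under $Q$. For bounded continuous $\phi$,

$$\big(\mathbb E_Q\phi(\sqrt n\,\hat\theta_\alpha)\big)^2\le K\,\mathbb E_P\phi(\sqrt n\,\hat\theta_\alpha)^2 .$$

Let $n\to\infty$, and then let $\phi$ increase to the ratio of the two normal densities. This gives

$$(A+\lambda_0)^2\le A^2+4e^4/\kappa,$$

which is false for large $A$. □
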